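\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem,float}
\usepackage[ruled]{algorithm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem*{informal}{Theorem (Informal)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\MC}{MC}
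\DeclareMathOperator{\SMC}{SMC}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\kl}{kl}
\allowdisplaybreaks

\title{High-Dimensional Multicalibration Against an Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an online algorithm whose high-dimensional predictions are \emph{fully calibrated} conditional on each of $N$ events. The events may overlap, and may depend on a context and on the prediction itself. For forecasts over $d$ outcomes chosen by an adaptive adversary, the algorithm reaches average $\ell_1$ error $\eps$ after $d^{O(1/\eps^2)}+O(\eps^{-2}\ln N)$ rounds, and each round takes polynomial time. Earlier algorithms for this problem need a number of rounds exponential in $d$. Polynomial bounds were known only for calibration without contexts.

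The algorithm applies to every convex prediction space and norm. If online linear optimization over the space has regret $\sqrt{\rho n}$ after $n$ steps, then $\exp(O(\rho/\eps^2))+O(\eps^{-2}\ln N)$ rounds suffice. More generally, multicalibration has dimension-free rates if and only if online linear optimization does. We prove lower bounds that match up to the constant in the exponent for the simplex, the Euclidean ball and the cube. On the first two, contexts raise the exponent from $1/\eps$ to $1/\eps^2$. On the cube they turn a polynomial dependence on $d$ into an exponential one.

As applications, a single sequence of multiclass forecasts gives small swap regret on every event to \emph{all} downstream decision makers, with any number of actions, and gives transparent conditional coverage to \emph{all} rules that turn a forecast into a prediction set.
\end{abstract}

\tableofcontents

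\section{Introduction}

Can one sequence of high-dimensional forecasts be trusted by every user, on every part of the data that matters? A forecaster can promise this if it has two properties:
\begin{enumerate}
\item It is \emph{calibrated}: on the rounds where it predicts $p$, the outcomes average to about $p$. Best responding is then the best use that anyone can make of the forecast, whatever their utility function \citep{FV97}.
\item It stays calibrated on each of a collection of overlapping subsequences, such as demographic groups or the rounds flagged by another model. This forces it to use the context that is available when it predicts.
\end{enumerate}
The combination is called \emph{multicalibration} \citep{HKRR18}.

\citet{NRRX23} begin from two objections to calibration: its cost is exponential in the dimension, and it may ignore context. They meet both objections by asking for less than calibration. Their predictions are unbiased conditional on a list of events, and the list is built from the utility functions of users who are known in advance. \citet{Peng25} later showed that the first objection disappears at fixed accuracy, since forecasts over $d$ outcomes can be calibrated in $\mathrm{poly}(d)$ rounds. His algorithm and its successors do not look at contexts. With $N$ general events, the best known horizon has remained $(1/\eps)^{O(d)}\ln N$.

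There is reason to suspect that the two objections cannot be removed together. Calibration pushes the forecaster to reuse a few predictions, so that the noise in the outcomes averages out. Conditioning pushes the prediction to follow the context, which may take exponentially many values. We show that this conflict can be resolved for multiclass forecasts and for many other prediction spaces, and that it cannot be resolved on the cube.

\subsection{Overview of Our Results}

A learner sees contexts $x_t$ and makes predictions $p_t$ of adversarial outcomes $y_t$ in a convex set $\cC$. Given $N$ events $E(x,p)\in[0,1]$, it wants
\[
\frac1T\sum_{p}\Big\|\sum_{t\le T:\,p_t=p}E(x_t,p)\,(y_t-p)\Big\|\le\eps\qquad\text{for every event }E .
\]
Rounds are grouped by the exact value of the whole realized prediction.

\begin{informal}
If online linear optimization over $\cC$, with gains bounded in the dual norm, has regret $\sqrt{\rho n}$, then this goal can be met after $\exp(O(\rho/\eps^2))+O(\eps^{-2}\ln N)$ rounds.
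\end{informal}

The number of events enters only through an additive term, which is needed even for unbiased prediction of one bit. We also prove a converse (Theorem~\ref{thm:char}). For any family of prediction spaces, multicalibration, calibration and online linear optimization either all have dimension-free rates or none of them does.

For the three standard prediction spaces, the algorithm runs in polynomial time per round and we prove matching lower bounds (Theorem~\ref{thm:rates} and Table~\ref{tab}). On the simplex the answer holds for every $d\ge 2$ and every small $\eps$. Once $N\ge(d/\eps)^4$, the optimal number of rounds is
\[
\binom{d+\lceil\eps^{-2}\rceil}{d}^{\Theta(1)}+\;\Theta\Big(\frac{\ln N}{\eps^2}\Big).
\]

\begin{table}[H]
\centering
\begin{tabular}{lccc}
\toprule
 & Calibration & \multicolumn{2}{c}{Multicalibration}\\
Prediction space & (no contexts) & Earlier upper bound & This paper\\
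\midrule
Simplex, $\ell_1$ & $d^{\Theta(1/\eps)}$ & $(1/\eps)^{O(d)}$ & $d^{\Theta(1/\eps^2)}$\\
Ball, $\ell_2$ & $e^{\Theta(1/\eps)}$ & $(1/\eps)^{O(d)}$ & $e^{\Theta(1/\eps^2)}$\\
Cube, $\ell_\infty$ & $d^{\Theta(1/\eps)}$ & $(1/\eps)^{O(d)}$ & $(1/\eps)^{\Theta(d)}$\\
\bottomrule
\end{tabular}
\caption{Rounds needed for average error $\eps$, when $d\ge\eps^{-3}$ and $N=\lceil(d/\eps)^4\rceil$. For the calibration column see \citet{FM26} and \citet{Tang27}.}
\label{tab}
\end{table}

\paragraph{Techniques}
The learner first makes a private prediction $q_t$ that is only unbiased, by the method of \citet{NRRX23}. It then rounds $q_t$ to one of a small number of public values. Rounding to a \emph{nearby} value would take exponentially many values. But an event is a scalar weight, so it can expose the rounding error in only one direction at a time. It is therefore enough that the points rounded to $p$ are close to $p$ \emph{on average along each fixed direction}.

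We show that such a rounding can be maintained online, against an adversary. We use a tree that alternately cuts its input by arrival time and by a hyperplane. The main step of the analysis (Lemma~\ref{lem:compare}) compresses each point into the list of mistakes that an online classifier makes on it. The entropy of this list pays for the cuts of both kinds, and the accounting is tight enough to give the optimal exponent.

\subsubsection{Applications}

\paragraph{Regret for All Decision Makers}
At any fixed accuracy, after $\mathrm{poly}(d)+O(\ln N)$ rounds, every decision maker who best responds to our multiclass forecasts has small swap regret on every event. The forecaster needs no list of utility functions and no bound on the number of actions. Every decision maker also competes with all policies that use the output of a benchmark model with few output values.

\paragraph{Transparent Coverage for All Prediction Set Rules}
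After the same number of rounds, every rule that maps a forecast to a prediction set covers the label about as often as the forecast says it will. This holds at all coverage levels at once, and conditional on events and on set size.

For a short list of known users, the $\widetilde O(\sqrt T)$ bounds of \citet{NRRX23} remain much stronger at high accuracy. Our contribution is to remove the list.

\subsection{Related Work}

\paragraph{High-dimensional calibration}
\citet{FV98} showed that calibration is possible against an adversary. Building on the swap regret algorithms of \citet{DDFG24} and \citet{PR24}, \citet{Peng25} calibrated $d$ outcomes in $d^{\widetilde O(1/\eps^2)}$ rounds. \citet{FGMS25} extended this to $\exp(\widetilde O(\rho/\eps^2))$ rounds for general spaces. These two papers are the closest to ours, and we take from them the idea of predicting a past average at a random level of a tree. Their trees divide only time. Theorem~\ref{thm:general} gives the bound of \citet{FGMS25} in the presence of arbitrary events. Without contexts, \citet{FM26} improved the exponent to $1/\eps$ and covered the cube. \citet{Tang27} proved matching lower bounds for the ball and the cube, building on a bound of Zou for the simplex that is described there.

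\paragraph{Multicalibration}
Online algorithms for multicalibration include those of \citet{GJNPR22}, \citet{GJRR24} and \citet{FP26}. The swap version is due to \citet{GKR23}. In fixed dimension the optimal error is known: it is $\widetilde\Theta(T^{2/3})$ for two outcomes \citep{CLNR26} and $\widetilde\Theta(T^{d/(d+1)})$ for $d$ outcomes (see \citealp{HMRZ26}). The upper bound is vacuous until $T$ is exponential in $d$. The lower bound loses a power of $\ln T$, so it does not rule out constant accuracy after $\mathrm{poly}(d)$ rounds. \citet{HMRZ26} avoid the exponential cost when the outcome means lie near a low-dimensional affine space. We make no such assumption. Our lower bounds follow the plan of \citet{CLNR26}, which is to force nearly truthful predictions and then charge them for noise.

In the batch setting, multicalibrated partitions are relatives of regularity lemmas \citep{FK99,CDV24}. Splitting a cell to increase a potential is the standard proof there, and $2^{\Theta(1/\eps^2)}$ is the optimal size of a weakly regular partition \citep{CF12}. Online, each cell must be chosen before its contents are seen.

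\paragraph{Downstream decisions}
Relaxations of multiclass calibration were proposed by \citet{ZKSME21} and \citet{GHR24}, among others. \citet{RS24} and \citet{Rivkin26} give swap regret to all downstream agents. In high dimension their regret grows with the number of actions, and their running time is exponential in $d$.

\paragraph{Tools}
Trees that split along a direction of large spread are classical \citep{Sproull91}. Comparing the two halves of a random time window comes from selective prediction \citep{Drucker13,QV19}. Describing a hypothesis by the mistakes of the algorithm of \citet{Lit88} is due to \citet{BPS09}, and the dimension that we use is that of \citet{RST15a}.

\section{Preliminaries}

\subsection{Predictions}

A \emph{geometry} is a norm $\|\cdot\|$ on $\R^d$ together with a nonempty compact convex subset $\cC$ of its unit ball. We write $\cW$ for the unit ball of the dual norm. The \emph{standard geometries} are the simplex $\Delta_d$ with the $\ell_1$ norm, the Euclidean unit ball with the $\ell_2$ norm, and the cube $[0,1]^d$ with the $\ell_\infty$ norm. Constants hidden by $O$, $\Omega$ and $\Theta$ are absolute.

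In each round $t=1,2,\ldots$:
\begin{enumerate}
\item The adversary, who knows the transcript of the earlier rounds, chooses a context $x_t\in\cX$ and an outcome $y_t\in\cC$, and reveals $x_t$.
\item The learner announces a random prediction $p_t\in\cC$.
\item The outcome $y_t$ is revealed.
\end{enumerate}
An \emph{event} is a map $E:\cX\times\cC\to[0,1]$. Events that depend on the transcript are covered by making the transcript part of the context. Throughout, $\cE$ is a collection of at most $N$ events, where $N\ge2$.

\begin{definition}[Multicalibration error]
The \emph{multicalibration error} and the \emph{swap multicalibration error} are
\[
\MC_T=\max_{E\in\cE}\sum_p\Big\|\sum_{t\le T:\,p_t=p}E(x_t,p)(y_t-p)\Big\|,\qquad
\SMC_T=\sum_p\max_{E\in\cE}\Big\|\sum_{t\le T:\,p_t=p}E(x_t,p)(y_t-p)\Big\|.
\]
The \emph{calibration error} is $\MC_T$ for the single event $E\equiv1$. The \emph{horizon} $T^*(\eps,N)$ of a geometry is the least $T_0$ such that, for every $\cX$, every $\cE$ and every $T\ge T_0$, some learner has $\E[\MC_T]\le\eps T$ against all adversaries.
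\end{definition}

\subsection{Regret and Dimension}

Let $\cK\subseteq\cC$ be compact and convex. In online linear optimization over $\cK$, an algorithm picks $q_i\in\cK$ and then sees a gain vector $w_i\in\cW$. Let $\Reg_n(\cK)$ be the minimax value of its regret $\max_{q\in\cK}\sum_{i\le n}\ip{w_i}{q-q_i}$. By convexity, deterministic algorithms suffice.

We use three textbook facts \citep{CBL06,SS12,Hazan16}. If some $1$-strongly convex function on $\cK$ has values in $[0,h]$, then $\Reg_n(\cK)\le2\sqrt{hn}$. Online gradient descent, on a set of Euclidean diameter $a$ with gains of Euclidean norm at most $a'$, has regret at most $\frac32aa'\sqrt n$ at every time $n$. Hedge with $N$ experts and bounded gains has regret $O(\sqrt{n\ln N})$ at every time $n$.

\begin{definition}[Sequential dimension \citep{RST15a}]
Let $\cK\subseteq\cC$ be any set and let $\sigma>0$. A \emph{$\sigma$-tree} in $\cK$ is a complete binary tree with a point of $\cK$ at each leaf and a pair $(w,\theta)\in\cW\times\R$ at each internal vertex. The leaves below the left child of that vertex must satisfy $\ip wq\le\theta$, and those below its right child must satisfy $\ip wq\ge\theta+\sigma$. We write $\dim_\sigma(\cK)$ for the largest depth of a $\sigma$-tree, with $\dim_\sigma(\emptyset)=-1$.
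\end{definition}

The dimension is finite, because the leaves are $\sigma$-separated points of a compact set. In the next lemma, $I$ ranges over the dyadic subintervals of $\{1,\dots,2^n\}$ of length at least two. We write $I^-$ and $I^+$ for the earlier and later halves of $I$, and $\bar z_I$ for the average of $z_i$ over $I$.

\begin{lemma}\label{lem:dyadic}
Let $\cK$ be compact and convex. All $z_1,\dots,z_{2^n}\in\cK$ satisfy
\[
2^{-n}\sum_I|I|\,\|\bar z_{I^+}-\bar z_{I^-}\|\le2\Reg_n(\cK).
\]
Hence $\dim_\sigma(\cK)\ge n$ implies $\Reg_n(\cK)\ge\sigma n/2$. If $\Reg_n(\cK)\le\sqrt{\rho n}$ for all $n$, then $\dim_\sigma(\cK)\le4\rho/\sigma^2$.
\end{lemma}

\begin{proof}
Take independent uniform signs $a_1,\dots,a_n$. Let $I_1$ be the whole interval, let $I_{i+1}=I_i^{a_i}$, and write $I_{n+1}=\{\tau\}$. Choose $w_i\in\cW$, as a function of $I_i$, whose inner product with $\bar z_{I_i^+}-\bar z_{I_i^-}$ equals the norm of that vector. Against the gains $a_iw_i$, every algorithm earns zero in expectation. The point $z_\tau$ earns $\frac12\E\|\bar z_{I_i^+}-\bar z_{I_i^-}\|$ in expectation at step $i$. Summing over $i$ gives the inequality. For the consequences, apply it to the leaves of a $\sigma$-tree of depth $n$, listed from left to right. Every norm in the sum is then at least $\sigma$.
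\end{proof}

\section{Making Multicalibrated Predictions}\label{sec:alg}

The algorithm takes an accuracy $\eps\in(0,1]$, an integer depth $L\ge1$, and a partition of $\cC$ into pieces $\cK_1,\dots,\cK_J$ such that
\begin{equation}\label{eq:depth}
\dim_\sigma(\cK_j)\le L\,(\eps/\sigma)^2\qquad\text{for all $j$ and all }\sigma\ge\eps .
\end{equation}
The reader may take $J=1$ and $L=\lceil4\rho/\eps^2\rceil$. More pieces are used only to sharpen the bounds in Theorem~\ref{thm:rates}.

The algorithm has two components. The first is the \emph{doubling tree} of Section~\ref{sec:tree}. It assigns to each point $q\in\cC$ a list of $L$ distinct \emph{cells} $b_1(q),\dots,b_L(q)$, and this assignment changes only when a point is inserted. Each cell $b$ has a \emph{center} $p_b\in\cC$, which is fixed before the cell is first used. The second component searches for a direction of bias.

\begin{definition}[Auditor]
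An \emph{auditor} with constant $D\ge1$ is a deterministic online algorithm that picks $v_i\in\cW$, then sees $z_i\in\cC-\cC$, and guarantees for every $n$ that
\[
\Big\|\sum_{i\le n}z_i\Big\|\le\sum_{i\le n}\ip{v_i}{z_i}+\eps n+\sqrt{Dn}.
\]
\end{definition}

Online gradient descent is an auditor with $D=36$ on the ball, and with $D=36d$ on the simplex and the cube. Lemma~\ref{lem:auditor} gives an auditor for any geometry. We keep one auditor for each cell $b$ and event $E$, and call its current output $v_{b,E}$. We also run Hedge over $\cE$, and call its distribution in round $t$ by the name $\lambda_t$.

\begin{algorithm}[H]
\caption{\texttt{MulticalibratedPrediction}, round $t$}\label{alg}
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item Observe $x_t$. For cells $b$ and points $q\in\cC$, define
\[
s_t(b)=\sum_{E\in\cE}\lambda_t(E)\,E(x_t,p_b)\,v_{b,E},\qquad F_t(q)=\frac1L\sum_{\ell=1}^Ls_t(b_\ell(q)).
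\]
\item Find a distribution $\psi_t$ on $\cC$ with $\max_{y\in\cC}\E_{q\sim\psi_t}\ip{F_t(q)}{y-q}\le\eps$ (Lemma~\ref{lem:copy}).
\item Draw $q_t\sim\psi_t$. Draw $b_t$ uniformly from $\{b_1(q_t),\dots,b_L(q_t)\}$. \textbf{Predict} $p_t=p_{b_t}$.
\item Observe $y_t$. For each $b\in\{b_1(q_t),\dots,b_L(q_t)\}$ and each $E\in\cE$, set
\[
r_{t,b}=\one[b=b_t]\,(y_t-p_b)-\tfrac1L(q_t-p_b),\qquad g_{t,b}(E)=E(x_t,p_b)\ip{v_{b,E}}{r_{t,b}},
\]
and then give the vector $\frac12E(x_t,p_b)\,r_{t,b}$ to the auditor of $(b,E)$.
\item Give Hedge the gain $\sum_bg_{t,b}(E)$ for each $E$. Insert $q_t$ into the tree.
\end{enumerate}
\end{algorithm}

The \emph{swap variant} runs a separate copy of Hedge for each cell $b$. This copy receives the gains $g_{t,b}$ and supplies the weights in $s_t(b)$.

\begin{theorem}[Guarantees for \texttt{MulticalibratedPrediction}]\label{thm:main}
Assume \eqref{eq:depth}. Against every adversary and for every $T$, Algorithm~\ref{alg} has
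\[
\E[\MC_T]=O\Big(\eps T+\sqrt{T\ln N}+5^L\sqrt{JDT}\Big),
\]
and its swap variant has $\E[\SMC_T]=O\big(\eps T+5^L\sqrt{J(D+\ln N)T}\big)$.

In the standard geometries, round $t$ can be implemented with $\mathrm{poly}(d,N,L,1/\eps,\ln t)$ arithmetic operations, event evaluations and evaluations of the partition.
\end{theorem}

Sections~\ref{sec:tree} to~\ref{sec:spread} analyze the tree, and involve no contexts, events or outcomes. Section~\ref{sec:proof} proves the error bounds. The running time is treated in Appendix~\ref{app:time}.

\subsection{The Doubling Tree}\label{sec:tree}

The tree receives points $q_1,q_2,\ldots$, and we identify each point with its index. For a nonempty set $S$ of indices and a function $f$ on $\cC$, write $\avg_Sf=|S|^{-1}\sum_{t\in S}f(q_t)$. Write $f_+=\max(f,0)$.

The tree has \emph{nodes} at levels $1,\dots,L$. There is one node at level $1$ for each piece $\cK_j$, and it receives the points that lie in that piece. Every node treats the points that it receives as follows.
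\begin{enumerate}
\item \emph{Cut by time.} The first point forms cell number $0$. For $i\ge1$, the points that arrive in positions $2^{i-1}+1,\dots,2^i$ form cell number $i$. The \emph{past} $P(b)$ of such a cell $b$ is the set of the first $2^{i-1}$ points of the node.
\item \emph{Choose a center and a direction.} Cell $0$ has an arbitrary fixed center in $\cC$ and direction $0$. Any other cell $b$ has as its center $p_b$ the mean of the points in $P(b)$. Its direction is any $w_b\in\cW$ with
\begin{equation}\label{eq:direction}
\max_{w\in\cW}\avg_{P(b)}|\ip w{\cdot-p_b}|\le\kappa\big(\avg_{P(b)}|\ip{w_b}{\cdot-p_b}|+\eps\big).
\end{equation}
Here $\kappa\ge1$ is an absolute constant. An exact maximizer always qualifies, and the slack is used only for fast computation.
\item \emph{Cut by direction.} The two \emph{sides} of $b$ consist of its points with $\ip{w_b}{q-p_b}\ge0$ and its points with $\ip{w_b}{q-p_b}<0$. Unless the node is at level $L$, each side is passed to its own node at the next level.
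\end{enumerate}
The past of a cell is complete before the cell receives a point. So at any moment we can compute the cells $b_1(q),\dots,b_L(q)$ that a point $q$ would enter if it were inserted next. Note also that $|b|\le|P(b)|$.

The \emph{spread} of a cell is
\[
\spr(b)=\max_{w\in\cW}\sum_{t\in b}|\ip w{q_t-p_b}|.
\]
The maximum is outside the sum. A cell can therefore have small spread even when all of its points are far from its center.

\begin{theorem}[Online rounding]\label{thm:tree}
Assume \eqref{eq:depth}. After any points $q_1,\dots,q_T\in\cC$ are inserted, the cells of all levels together satisfy
\[
\text{\rm(a)}\quad\sum_b\sqrt{|b|}\le5^L\sqrt{JT},\qquad\qquad
\text{\rm(b)}\quad\frac1L\sum_b\spr(b)\le O(\eps T)+2\cdot5^L\sqrt{JT}.
\]
\end{theorem}

The idea behind (b) is that a cell with large spread always produces an informative cut. If its past had small spread, then the cut by time separates two sets that look different. If its past had large spread, then $w_b$ witnesses this. In that case either the cell is also spread along $w_b$, and its two sides look different, or it is not, and it again looks different from its past. The next lemma limits the total amount of such differences.

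\subsection{Most Cuts Separate Similar Sets}\label{sec:compare}

A \emph{partition tree} of a finite set is a rooted tree of nonempty subsets. Its root is the whole set, and each internal vertex $S$ is the disjoint union of its two children. Its \emph{weight} is the sum of $|S|$ over internal vertices. A \emph{test} is a function $q\mapsto\ip wq-\theta$ with $w\in\cW$ and $\theta\in\R$.

\begin{lemma}[Comparison]\label{lem:compare}
Let $q_1,\dots,q_n$ lie in a set $\cK$ with $\dim_\sigma(\cK)\le L(\eps/\sigma)^2$ for all $\sigma\ge\eps$. Take a partition tree of $\{1,\dots,n\}$ of weight at most $4Ln$. At each internal vertex $S$, choose a test $X_S$ and an ordering $(S',S'')$ of the children, and let $m_S=\min(|S'|,|S''|)$. Then
\[
\sum_Sm_S\avg_{S'}(X_S)_+\le8\sum_Sm_S\avg_{S''}(X_S)_++84\,\eps Ln .
\]
\end{lemma}

\begin{proof}
In the first three steps we fix an integer $j\ge0$ and work at the scale $\sigma=\sigma_j=2^j\eps$. Let $s=\dim_\sigma(\cK)$, so that $s\le L4^{-j}$.

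\emph{Step 1: compress each point.} For each index $t$, walk from the root through the internal vertices that contain $t$. Maintain a set $V$ that contains $q_t$, starting from $V=\cK$. At the vertex $S$ put
\[
V^0=V\cap\{X_S\le\sigma\},\qquad V^1=V\cap\{X_S\ge2\sigma\}.
\]
These sets cannot both have dimension $\dim_\sigma(V)$, since their $\sigma$-trees could then be joined into a deeper one. Make the guess $G=1$ if $\dim_\sigma(V^0)<\dim_\sigma(V)$, and $G=0$ otherwise. In both cases $\dim_\sigma(V^{1-G})<\dim_\sigma(V)$.

If $q_t\in V^{1-G}$, call this step a \emph{mistake}, replace $V$ by $V^{1-G}$, and set $U_S(t)=1-G$. Otherwise keep $V$ and set $U_S(t)=G$. By construction,
\begin{equation}\label{eq:sandwich}
\one[X_S(q_t)\ge2\sigma]\le U_S(t)\le\one[X_S(q_t)>\sigma].
\end{equation}
Number the steps of the walk $1,2,\dots$, and let $M(t)$ be the set of steps that are mistakes. Each mistake lowers the dimension of the nonempty set $V$, so $|M(t)|\le s$. All indices in $S$ pass through the same vertices on the way to $S$, and the walk up to and including $S$ can be replayed from the positions of the mistakes. Hence, on the set $S$, the bit $U_S(t)$ is a function of $M(t)$.

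\emph{Step 2: bound the entropy.} Let $\tau$ be a uniform index and let $M=M(\tau)$. The expected length of the walk is the weight divided by $n$, which is at most $4L$. Describe $M$ by its first element and the gaps between consecutive elements, padded with zeros to a list of $s$ numbers. The expectations of these numbers sum to at most $4L$. A nonnegative integer variable with mean $\mu$ has entropy at most $1+\ln(1+\mu)$. By subadditivity and concavity,
\begin{equation}\label{eq:entropy}
H(M)\le s\big(1+\ln(1+4L/s)\big)\le L4^{-j}\big(1+\ln(1+4^{j+1})\big)\le L4^{-j}(2j+3).
\end{equation}
The middle step holds because the preceding expression increases with $s$. If $s=0$, then $H(M)=0$ and the final bound also holds.

\emph{Step 3: charge each cut to the entropy.} Let $I_S$ be the mutual information between $M$ and the child of $S$ that contains $\tau$, conditional on $\tau\in S$. Then
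\[
|S|\,I_S=|S|\,H(M\mid\tau\in S)-|S'|\,H(M\mid\tau\in S')-|S''|\,H(M\mid\tau\in S'').
\]
These terms telescope, so $\sum_S|S|\,I_S\le nH(M)$.

Let $a,a',a''$ be the averages of $U_S$ over $S,S',S''$, and let $\kl$ be the relative entropy between Bernoulli distributions. Use the data processing inequality, and then the fact that relative entropy dominates squared Hellinger distance:
\begin{align*}
|S|\,I_S&\ge|S'|\kl(a'\|a)+|S''|\kl(a''\|a)\\
&\ge m_S\big[(\sqrt{a'}-\sqrt a)^2+(\sqrt{a''}-\sqrt a)^2\big]
\ge\frac{m_S}2(\sqrt{a'}-\sqrt{a''})^2\ge\frac{m_S}4(a'-2a'').
\end{align*}
The last two steps use $(\alpha+\beta)^2\le2\alpha^2+2\beta^2$. Summing over $S$ and applying \eqref{eq:sandwich} and \eqref{eq:entropy} gives
\begin{equation}\label{eq:scale}
\sum_Sm_S\avg_{S'}\one[X_S\ge2\sigma_j]\le2\sum_Sm_S\avg_{S''}\one[X_S>\sigma_j]+4Ln\,4^{-j}(2j+3).
\end{equation}

\emph{Step 4: sum over scales.} Every real number $x$ satisfies
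\[
x_+\le2\eps+\sum_{j\ge0}2\sigma_j\one[x\ge2\sigma_j],\qquad\sum_{j\ge0}\sigma_j\one[x>\sigma_j]\le2x_+ .
\]
Multiply \eqref{eq:scale} by $2\sigma_j$ and sum over $j$. Since $\sum_Sm_S\le2Ln$, we obtain
\[
\sum_Sm_S\avg_{S'}(X_S)_+\le4\eps Ln+8\sum_Sm_S\avg_{S''}(X_S)_++8\eps Ln\sum_{j\ge0}2^{-j}(2j+3).
\]
The last series equals $10$.
\end{proof}

\subsection{Bounding the Spread}\label{sec:spread}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
(a) Suppose that a node has $n\ge1$ points and that its last nonempty cell has number $i^*$. Then $2^{i^*}\le2n$. The square roots of the sizes of its cells sum to at most
\[
1+\sum_{i=0}^{i^*-1}2^{i/2}\le\frac{2^{i^*/2}}{\sqrt2-1}\le3.5\sqrt n .
\]
The square roots of the sizes of its child nodes therefore sum to at most $3.5\sqrt{2n}\le5\sqrt n$. For the nodes at level $1$ the corresponding sum is at most $\sqrt{JT}$. So the total over all cells is at most $3.5\sum_{\ell=1}^L5^{\ell-1}\sqrt{JT}\le5^L\sqrt{JT}$.

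(b) A cell with number $0$ has spread at most $2$. By (a), such cells contribute at most $2\cdot5^L\sqrt{JT}$. Now fix a node at level $1$ that has $n\ge1$ points, and let $b$ range over the nonempty cells with positive number in its subtree. It suffices to show that $\sum_b\spr(b)=O(\eps Ln)$.

We build a partition tree of these $n$ points. Given the set of points of a node, split off its cells one at a time, starting from the last. Each such \emph{time cut} divides $P(b)\cup b$ into $P(b)$ and $b$, and its smaller part has size $|b|$. Then divide each cell into its two sides, skipping this \emph{direction cut} if one side is empty. Continue with the nodes at the next level, if there are any. In a node with $n'$ points, the time cuts have weight at most $n'+\sum_{1\le i<i^*}2^i\le3n'$, and the direction cuts have weight at most $n'$. The total weight is thus at most $4Ln$.

We attach two tests to each cell $b$.
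\begin{itemize}
\item Let $X_b=\pm\ip{w_b}{\cdot-p_b}$, with the sign chosen so that $X_b\le0$ on the larger side of $b$. Break ties arbitrarily.
\item Let $Y_b=\pm\ip{w}{\cdot-p_b}$, where $w$ attains $\spr(b)$ and the sign is chosen so that $\spr(b)\le2|b|\avg_b(Y_b)_+$.
\end{itemize}
Put $\Xi=84\eps Ln$. We apply Lemma~\ref{lem:compare} three times, each time with the zero test at the cuts that we do not mention.

First use $X_b$ at the direction cut of $b$, with $S'$ the smaller side. The function $(X_b)_+$ vanishes on the larger side, so
\[
\sum_b|b|\avg_b(X_b)_+\le\Xi .
\]
Cells whose direction cut was skipped contribute zero to this sum. Next use $X_b$ at the time cut of $b$, with $(S',S'')=(P(b),b)$. This gives
\[
\sum_b|b|\avg_{P(b)}(X_b)_+\le8\Xi+\Xi=9\Xi .
\]
Both $X_b$ and $Y_b$ have mean zero on $P(b)$. So on $P(b)$ the average of the positive part of each is half the average of its absolute value. By \eqref{eq:direction} and $\sum_b|b|\le Ln$,
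\[
\sum_b|b|\avg_{P(b)}(Y_b)_+\le\kappa\sum_b|b|\Big(\avg_{P(b)}(X_b)_++\frac\eps2\Big)\le10\kappa\Xi .
\]
Finally use $Y_b$ at the time cut of $b$, with $(S',S'')=(b,P(b))$. We conclude that
\[
\sum_b\spr(b)\le2\sum_b|b|\avg_b(Y_b)_+\le2(80\kappa\Xi+\Xi)=O(\eps Ln).\qedhere
\]
\end{proof}

\subsection{From Unbiased to Multicalibrated Predictions}\label{sec:proof}

\paragraph{Tool: Copying a No-Regret Adversary}
Step 2 of the algorithm is a minimax problem of the kind solved by \citet{NRRX23}, and we use their method.

\begin{lemma}\label{lem:copy}
For every map $F:\cC\to\cW$ there is a finitely supported distribution $\psi$ on $\cC$ with $\E_{q\sim\psi}\ip{F(q)}{y-q}\le\eps$ for all $y\in\cC$. In the standard geometries it can be found with $O(d/\eps^2)$ evaluations of $F$.
\end{lemma}

\begin{proof}
Run online gradient descent on $\cC$, and answer each iterate $q$ with the gain vector $F(q)$. Stop when its average regret bound is at most $\eps$, and let $\psi$ be uniform on the iterates. The claimed inequality is that regret bound.
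\end{proof}

\begin{proof}[Proof of the error bounds in Theorem~\ref{thm:main}]
The algorithm is well defined. The vectors $s_t(b)$ and $F_t(q)$ lie in $\cW$. The vectors given to the auditors lie in $\cC-\cC$, because this set is convex and contains $0$. Moreover $\sum_b\|r_{t,b}\|\le4$, so all gains given to Hedge lie in $[-4,4]$.

Write $t\in b$ if $q_t$ was inserted into $b$, whether or not $b=b_t$. For each cell and event let
\[
\mathrm{err}(b,E)=\Big\|\sum_{t\le T:\,b_t=b}E(x_t,p_b)(y_t-p_b)\Big\|.
\]
Merging cells with equal centers can only reduce the error. Hence $\MC_T\le\max_E\sum_b\mathrm{err}(b,E)$ and $\SMC_T\le\sum_b\max_E\mathrm{err}(b,E)$. By the definition of $r_{t,b}$,
\begin{align}
\mathrm{err}(b,E)&\le\Big\|\sum_{t\in b}E(x_t,p_b)\,r_{t,b}\Big\|+\frac1L\Big\|\sum_{t\in b}E(x_t,p_b)(q_t-p_b)\Big\|\notag\\
&\le\sum_{t\in b}g_{t,b}(E)+2\eps|b|+2\sqrt{D|b|}+\frac1L\spr(b).\label{eq:cellerr}
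\end{align}
The second line uses the auditor's guarantee and $0\le E\le1$.

The term $2\eps|b|$ comes from the linear slack of the auditor, and it sums to $2\eps LT$ over all cells. To keep this sum small, \emph{the auditors in Algorithm~\ref{alg} are run with accuracy $\eps/L$ in place of $\eps$, and $D$ in Theorem~\ref{thm:main} denotes their constant at that accuracy.} (Gradient descent has no linear slack, so its constant is unchanged.) With this choice, Theorem~\ref{thm:tree} shows that on every run the last three terms of \eqref{eq:cellerr} sum over cells to $O(\eps T+5^L\sqrt{JDT})$.

For the first term, let $Z_t=\sum_{b\ni t}\ip{s_t(b)}{r_{t,b}}$. This is the gain of Hedge in round $t$, so
\[
\max_E\sum_b\sum_{t\in b}g_{t,b}(E)\le\sum_{t\le T}Z_t+O(\sqrt{T\ln N}).
\]
In the swap variant we apply the regret bound in each cell and use Theorem~\ref{thm:tree}(a):
\[
\sum_b\max_E\sum_{t\in b}g_{t,b}(E)\le\sum_{t\le T}Z_t+O\big(5^L\sqrt{JT\ln N}\big).
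\]
It remains to show that $\E[Z_t]\le\eps$. Condition on the earlier rounds and on $(x_t,y_t)$. Given also $q_t$, each vector $r_{t,b}$ has mean $(y_t-q_t)/L$ over the draw of $b_t$. The conditional mean of $Z_t$ is therefore $\E_{q\sim\psi_t}\ip{F_t(q)}{y_t-q}$, which is at most $\eps$ by Step 2.
\end{proof}

\begin{remark}[Infinite collections of events]\label{rem:oracle}
On the simplex, the swap variant needs only a scalar online learner for $\cE$. Suppose that an algorithm sees $(x_i,p_i)$, outputs $h_i\in[0,1]$, and then sees $\xi_i\in[-1,1]$. Suppose it guarantees $\sup_E\sum_{i\le n}\xi_i(E(x_i,p_i)-h_i)\le\sqrt{Vn}$ for all $n$, where $V\ge1$. For each cell $b$ and coordinate $j$, run two copies on the signals $\pm(r_{t,b})_j/2$. Combine their signed outputs with Hedge, and use the result as coordinate $j$ of $s_t(b)$. Then
\[
\sup_E\Big\|\sum_{t\in b}E(x_t,p_b)\,r_{t,b}\Big\|_1\le\sum_{t\in b}\ip{s_t(b)}{r_{t,b}}+O\big(d\sqrt{V|b|}\big).
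\]
So the bound on $\SMC_T$ holds with $d^2V$ in place of $D+\ln N$, and the events are never enumerated.
\end{remark}

\section{How Many Rounds Are Needed}

By Theorem~\ref{thm:main}, the expected average error is $O(\eps)$ as soon as
\begin{equation}\label{eq:horizon}
T\ge\big(25^LJD+\ln N\big)/\eps^2 .
\end{equation}
We now evaluate this bound and show when it can be improved.

\subsection{General Prediction Spaces}

To remove the dimension from \eqref{eq:horizon} we need a dimension-free auditor. The next lemma builds one by best responding to past averages, in the manner of \citet{FGMS25}. Its proof is in Appendix~\ref{app:general}.

\begin{lemma}\label{lem:auditor}
If $6\Reg_m(\cC)/m+2/\sqrt m\le\eps$, then there is an auditor with accuracy $\eps$ and constant $D=16\cdot2^m$.
\end{lemma}

Calling this lemma with accuracy $\eps/L$ would enlarge the exponent. A small change to the algorithm avoids that loss, and we also verify it in Appendix~\ref{app:general}.

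\begin{lemma}\label{lem:thin}
There is a variant of Algorithm~\ref{alg} for which the error bounds of Theorem~\ref{thm:main} hold with $D$ the constant of an auditor of accuracy $\eps$.
\end{lemma}

\begin{theorem}[From external regret to multicalibration]\label{thm:general}
Suppose that $\Reg_n(\cC)\le\sqrt{\rho n}$ for all $n$, where $\rho\ge1$. Then for all $\eps\in(0,1]$ and $N\ge2$,
\[
T^*(\eps,N)\le\exp\big(O(\rho/\eps^2)\big)+O(\eps^{-2}\ln N).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:dyadic}, condition \eqref{eq:depth} holds with $J=1$ and $L=\lceil4\rho/\eps^2\rceil$. Apply Lemma~\ref{lem:auditor} with $m=\lceil64\rho/\eps^2\rceil$, and use this auditor in Lemma~\ref{lem:thin}. Now use \eqref{eq:horizon} and divide $\eps$ by a constant.
\end{proof}

For example, a polytope with $V\ge2$ vertices has $\rho=O(\ln V)$ in any norm, by Hedge. Its horizon is therefore $V^{O(1/\eps^2)}+O(\eps^{-2}\ln N)$. Some assumption on regret is necessary:

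\begin{theorem}[Characterization of dimension-free rates]\label{thm:char}
For any family of geometries, the following are equivalent.
\begin{enumerate}[label=\rm(\roman*)]
\item $\Reg_n(\cC)/n\to0$ uniformly over the family.
\item For each $\eps$ there is a $T_\eps$ such that every geometry in the family has $T^*(\eps,N)\le T_\eps+O(\eps^{-2}\ln N)$ for all $N$.
\item For each $\eps$ there is a $T$ such that, in every geometry of the family, some learner guarantees expected calibration error at most $\eps T$ after $T$ rounds.
\item For each $\sigma>0$, the dimension $\dim_\sigma(\cC)$ is bounded over the family.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). By Lemma~\ref{lem:dyadic}, there is an $s\ge1$ with $\dim_\eps(\cC)\le s$ throughout the family. The dimension does not increase with $\sigma$, and it vanishes for $\sigma>2$. So \eqref{eq:depth} holds with $J=1$ and $L=\lceil4s/\eps^2\rceil$. Lemma~\ref{lem:auditor} bounds $D$ uniformly, and \eqref{eq:horizon} gives the claim.

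(ii)$\Rightarrow$(iii). Use the constant event.

(iii)$\Rightarrow$(iv). Let $T$ be given by (iii) for $\eps=\sigma/5$, and let $h=\lceil\log_2(2T)\rceil$. Suppose that some $\cC$ in the family has a $\sigma$-tree of depth $Th$. The adversary follows a uniformly random path down this tree. It takes $y_t$ to be the leftmost leaf below the vertex reached after $th$ steps. Thus $p_t$ is independent of all steps after the first $(t-1)h$.

Say that a step from a vertex labeled $(w,\theta)$ \emph{refutes} $p$ if it goes right and $\ip wp\le\theta+\sigma/2$, or if it goes left and $\ip wp>\theta+\sigma/2$. Each of the steps $(t-1)h+1,\dots,th$ refutes $p_t$ with conditional probability $1/2$. So with probability at least $1-T2^{-h}\ge1/2$, every $p_t$ is refuted by one of its $h$ steps. Suppose this happens, and let a value $p$ be first predicted in round $t$. The refuting step gives a $w'\in\{w,-w\}$ with $\ip{w'}{y_{t'}-p}\ge\sigma/2$ for all $t'\ge t$. The calibration error is then at least $\sigma T/2$. Its expectation is at least $\sigma T/4>\eps T$, a contradiction. (Tests that are new in one round and detect all later outcomes also drive the lower bounds of \citet{Tang27}.)

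(iv)$\Rightarrow$(i). \citet{RST15a,RST15b} show that a class of $[-1,1]$-valued functions, with sequential fat-shattering dimension $s$ at scale $\sigma\le1$, has minimax regret $O(\sigma n+\sqrt{sn\ln(en/\sigma)})$. Apply this to the functions $w\mapsto\ip wq$ for $q\in\cC$, for which $s=\dim_\sigma(\cC)$. Let $n\to\infty$ and then $\sigma\to0$.
\end{proof}

\subsection{Optimal Horizons for the Standard Geometries}

\begin{theorem}\label{thm:rates}
There is an absolute $\eps_0>0$ such that the following holds for all $\eps\le\eps_0$ and $d\ge2$. Let $k=\lceil\eps^{-2}\rceil$, and let
\[
B=\binom{d+k}{d}\ \text{for the simplex},\qquad B=e^{k}\ \text{for the ball},\qquad B=\eps^{-d}\ \text{for the cube}.
\]
\begin{enumerate}[label=\rm(\alph*)]
\item For every $N$, Algorithm~\ref{alg} has $\E[\MC_T]\le\eps T$ for all $T\ge B^{O(1)}+O(\eps^{-2}\ln N)$. Its swap variant has $\E[\SMC_T]\le\eps T$ for all $T\ge B^{O(1)}\ln N$. Round $t$ takes time $\mathrm{poly}(d,N,1/\eps,\ln t)$.
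\item Let $N\ge(d/\eps)^4$, and for the ball let $d\ge k$. Then $T^*(\eps,N)\ge B^{\Omega(1)}+\Omega(\eps^{-2}\ln N)$. This holds even for i.i.d.\ data and binary events that depend only on the context.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
We use gradient descent as the auditor. For the ball, the function $\frac12\|q\|_2^2$ gives $\Reg_n\le\sqrt{2n}$, so we take $J=1$ and $L=8k$. For the cube, we take $J\le(2/\eps)^d$ boxes of side less than $\eps$, and $L=1$.

For the simplex, partition the points $q$ according to the vector $z=(\lfloor kq_i\rfloor)_{i\le d}$. Its entries are nonnegative integers with sum at most $k$, so $J\le B$. On the closure of a piece, the numbers $u_i=q_i-z_i/k$ lie in $[0,1/k]$ and sum to at most $1$. Consider
\[
\Phi(q)=2\sum_{i=1}^d(u_i+1/d)\ln(1+du_i).
\]
By Cauchy--Schwarz, its Hessian in the direction $v$ is $2\sum_iv_i^2/(u_i+1/d)\ge\|v\|_1^2$. So $\Phi$ is $1$-strongly convex, and its values lie in $[0,4\ln(1+d/k)]$. Lemma~\ref{lem:dyadic} bounds the dimension of the piece by $64\ln(1+d/k)/\sigma^2$. Hence \eqref{eq:depth} holds with $L=\lceil64k\ln(1+d/k)\rceil$. Since $B\ge(1+d/k)^k$, we have $L\le64\ln B+1$.

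In all three cases $25^LJD/\eps^2=B^{O(1)}$. It remains to divide $\eps$ by a constant, which raises $B$ to at most a constant power. For the simplex this is because $\binom{d+ck}{d}=\prod_{i\le d}(1+ck/i)\le B^c$ for integers $c\ge1$.
\end{proof}

\subsection{Lower Bounds}\label{sec:lower}

In our hard instances the context is the true mean of the outcome. Unbiasedness on threshold events, together with calibration, forces the prediction to identify the context. Most predictions are then used only once, and the noise in their outcomes cannot cancel.

For a finite list $\cH$ of pairs $(w,\theta)\in\cW\times\R$, define
\[
\Gamma(q,p)=\frac1{|\cH|}\sum_{(w,\theta)\in\cH}\big(\one[\ip wq>\theta]-\one[\ip wp>\theta]\big)\ip w{q-p}.
\]
Every term of this sum is nonnegative.

\begin{lemma}\label{lem:lower}
Let $\cQ\subset\cC$ be finite and let $\gamma\in(0,1]$. Suppose that:
\begin{enumerate}[label=\rm(\roman*)]
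\item for every $p\in\cC$, at most one $q\in\cQ$ has $\Gamma(q,p)<\gamma$;
\item every $q\in\cQ$ is the mean of a random $Y_q\in\cC$ with $\Pr[\|Y_q-p\|\ge1/2]\ge1/4$ for all $p$.
\end{enumerate}
In each round independently, draw $x_t$ uniformly from $\cQ$ and draw $y_t$ as a copy of $Y_{x_t}$. Let $\cE$ consist of the constant event and the events $\one[\ip wx>\theta]$ for $(w,\theta)\in\cH$. Then every learner has $\E[\MC_T]\ge\gamma T/48$ for all $T\le|\cQ|/8$.
\end{lemma}

\begin{proof}
Let $\mu=\E[\MC_T]$. For each $(w,\theta)\in\cH$, its own event and the constant event give, respectively,
\[
\sum_t\one[\ip w{x_t}>\theta]\ip w{y_t-p_t}\le\MC_T,\qquad-\sum_t\one[\ip w{p_t}>\theta]\ip w{y_t-p_t}\le\MC_T .
\]
Add these inequalities, use $\E[y_t\mid x_t,p_t]=x_t$, and average over $\cH$. This gives $\E\sum_t\Gamma(x_t,p_t)\le2\mu$.

Call a round \emph{bad} if $\Gamma(x_t,p_t)\ge\gamma$ or if its context has appeared before. The number $n_{\rm bad}$ of bad rounds satisfies
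\[
\E[n_{\rm bad}]\le\frac{2\mu}\gamma+\frac{T^2}{2|\cQ|}\le\frac{2\mu}\gamma+\frac T{16}.
\]
By (i), the other rounds have pairwise distinct predictions. So at least $T-n_{\rm bad}$ values are predicted, and at most $2n_{\rm bad}$ rounds share their prediction with another round. A round whose prediction is unique adds $\|y_t-p_t\|$ to the error of the constant event. By (ii), this norm is at least $1/2$ in at least $T/4$ rounds in expectation. Hence
\[
\mu\ge\frac12\Big(\frac T4-2\,\E[n_{\rm bad}]\Big)\ge\frac T{16}-\frac{2\mu}\gamma ,
\]
and so $\mu\ge\gamma T/48$.
\end{proof}

Appendix~\ref{app:lower} constructs $\cQ$ and $\cH$ for each standard geometry, and completes the proof of Theorem~\ref{thm:rates}(b).

\begin{remark}
The proof uses only marginal calibration and the bias $\|\sum_tE(x_t)(y_t-p_t)\|$ on each event. On the cube, at fixed accuracy, each of these can be made small in $\mathrm{poly}(d)$ rounds, by \citet{FM26} and \citet{NRRX23} respectively. Making both small takes $\exp(\Omega(d))$ rounds. In that geometry, replacing calibration by unbiasedness is unavoidable.
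\end{remark}

\section{Application: Guarantees for All Downstream Users}

In this section $\cC=\Delta_d$. Grouping rounds by their prediction shows that, on every transcript,
\begin{equation}\label{eq:alltests}
\Big|\sum_{t\le T}E(x_t,p_t)\ip{f(p_t)}{y_t-p_t}\Big|\le\MC_T\qquad\text{for all $E\in\cE$ and all }f:\Delta_d\to[-1,1]^d .
\end{equation}
The bounds below therefore hold for all users simultaneously. By Theorem~\ref{thm:rates}, we have $\E[\MC_T]\le\eps T$ after $d^{O(1/\eps^2)}+O(\eps^{-2}\ln N)$ rounds.

\subsection{Swap Regret on Subsequences and Best-in-Class Decisions}

A decision maker has a finite action set $\cA$, of any size, and a utility $u(a,y)=\ip{u_a}y$ with $u_a\in[0,1]^d$. In round $t$ she plays $a_t=\delta_u(p_t)$, where $\delta_u(p)$ maximizes $u(\cdot,p)$.

\begin{corollary}\label{cor:swap}
For every decision maker, every $E\in\cE$ and every $\phi:\Delta_d\to\cA$,
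\[
\sum_{t\le T}E(x_t,p_t)\big(u(\phi(p_t),y_t)-u(a_t,y_t)\big)\le\MC_T .
\]
\end{corollary}

\begin{proof}
Apply \eqref{eq:alltests} to $f(p)=u_{\phi(p)}-u_{\delta_u(p)}$, and note that $\ip{f(p)}p\le0$.
\end{proof}

Taking $\phi$ to be a function of $\delta_u(p)$ bounds swap regret on each event. Taking $\phi=\delta_{u'}$ bounds what \citet{NRRX23} call type regret, against every other utility $u'$.

\begin{corollary}
Let $\mathcal M$ be a finite class of models $h:\cX\to\{1,\dots,K\}$, and let $\cE$ contain the $K|\mathcal M|$ events $\one[h(x)=j]$. Then every decision maker has regret at most $K\cdot\MC_T$ to every policy of the form $\phi(h(x_t),p_t)$ with $h\in\mathcal M$.
\end{corollary}

\begin{proof}
Apply Corollary~\ref{cor:swap} to the event $\one[h(x)=j]$ and the map $\phi(j,\cdot)$, and sum over $j$.
\end{proof}

\subsection{Transparent Coverage}

Let each $y_t$ be the indicator vector of a label. A \emph{prediction set rule} is any map $S:\Delta_d\to[0,1]^d$, where $S(p)_i$ is the probability of including label $i$. Its realized coverage in round $t$ is $\ip{S(p_t)}{y_t}$. The coverage that the forecast anticipates is $\ip{S(p_t)}{p_t}$.

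\begin{corollary}
For every rule $S$, every $E\in\cE$ and every weight $W:\Delta_d\to[0,1]$,
\[
\Big|\sum_{t\le T}E(x_t,p_t)\,W(p_t)\big(\ip{S(p_t)}{y_t}-\ip{S(p_t)}{p_t}\big)\Big|\le\MC_T .
\]
\end{corollary}

\begin{proof}
Apply \eqref{eq:alltests} to $f(p)=W(p)S(p)$.
\end{proof}

The weight $W$ may select the rounds on which the set has a given size. The rule, its coverage level and the weight can all be chosen after the forecasts are published.

\section{Conclusion and Discussion}

At fixed accuracy, multiclass forecasts can be fully calibrated and valid in context, in polynomial time and against an adversary. The same holds, with no dependence on the dimension, wherever online linear optimization has dimension-free rates. The cost of full calibration over unbiased prediction is the cost of an online rounding problem, which does not involve the events.

Several questions remain. We have not optimized the constants in the exponents, and they are large. Our error is a fraction of $T$, so it says little about events that are active in fewer than $\eps T$ rounds. Bounds that scale with the frequency of each event would be stronger. Finally, Theorem~\ref{thm:char} is qualitative, and we do not know a single parameter that gives the optimal exponent in every geometry.

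\appendix

\section{Additional Details from Section~\ref{sec:alg}}\label{app:time}

We prove the running time claimed in Theorem~\ref{thm:main}. Nodes, cells and auditors are created when first needed. Each node stores its points and their running sum. One evaluation of $F_t$ visits $L$ cells, and costs $O(LNd)$ operations and $LN$ event evaluations. Lemma~\ref{lem:copy} makes $O(d/\eps^2)$ such evaluations. Each insertion completes the past of at most $L$ cells, so it remains to compute directions satisfying \eqref{eq:direction}.

\paragraph{Finding a direction}
Given a matrix $Z$ with rows $z_i$, we want to approximate $\mathrm{OPT}=\max_{w\in\cW}\sum_i|\ip w{z_i}|$ within a constant factor. For the cube, the maximum is attained at a coordinate vector. For the other two geometries we use a theorem of \citet{AN06}. It gives an absolute $c>0$ and a deterministic polynomial-time algorithm that, for any real matrix $A$, finds sign vectors $a,a'$ for which $a^\top Aa'$ is at least $c$ times its maximum over sign vectors.

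For the simplex, take $A=Z$ and $w=a'$. For the ball, take $A=ZZ^\top$, whose maximum is $\max_a\|Z^\top a\|_2^2=\mathrm{OPT}^2$. One of the two vectors returned, say $a$, has $\|Z^\top a\|_2\ge\sqrt c\,\mathrm{OPT}$. The unit vector along $Z^\top a$ then has value at least $\sqrt c\,\mathrm{OPT}$. In all cases we obtain a factor $\kappa=1/c$.

\paragraph{Subsampling the past}
Applying this to all of $P(b)$ takes time polynomial in $t$. Instead, in round $t$, apply it to $O(\eps^{-2}(d\ln(2/\eps)+\ln(Lt)))$ independent samples from $\{q_s-p_b:s\in P(b)\}$. Use Hoeffding's inequality on an $(\eps/16)$-net of $\cW$ in the dual norm, which has size $(O(1)/\eps)^d$. With probability at least $1-\eps/(2Lt^2)$, the sample average of $|\ip w{\cdot}|$ is within $\eps/2$ of the true average for all $w\in\cW$. On this event the computed direction satisfies \eqref{eq:direction}.

The probability that any direction ever fails is at most $\eps$. Condition \eqref{eq:direction} is used only to bound $\frac1L\sum_b\spr(b)$, which never exceeds $2T$. So failures add at most $2\eps T$ to the expected error.

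\section{Proofs for General Prediction Spaces}\label{app:general}

\begin{proof}[Proof of Lemma~\ref{lem:auditor}]
The auditor restarts every $n_0=2^m$ steps. Consider one block, with the notation of Lemma~\ref{lem:dyadic}. For each dyadic interval $I$, choose $w_I\in\cW$ with $\ip{w_I}{\bar z_{I^-}}=\|\bar z_{I^-}\|$. This vector is known throughout $I^+$. Let $k_i$ be the number of intervals $I$ with $i\in I^+$. At step $i$ the auditor plays the average $v_i$ of the corresponding $k_i$ vectors $w_I$, or $0$ if $k_i=0$.

In the dual norm, $v_i$ is within $|1-2k_i/m|$ of $\frac2m\sum_{I:\,i\in I^+}w_I$. For uniform $i$, the number $k_i$ is binomial with parameters $m$ and $1/2$. So this distance is at most $1/\sqrt m$ on average. Since $\|z_i\|\le2$,
\[
\sum_i\ip{v_i}{z_i}\ge\frac1m\sum_I|I|\ip{w_I}{\bar z_{I^+}}-\frac{2n_0}{\sqrt m}.
\]
Let $\delta_I=\|\bar z_{I^+}-\bar z_{I^-}\|$. Then $\ip{w_I}{\bar z_{I^+}}\ge\|\bar z_{I^-}\|-\delta_I\ge\|\bar z_I\|-\frac32\delta_I$. The intervals of each of the $m$ lengths partition the block, so $\frac1m\sum_I|I|\,\|\bar z_I\|\ge\|\sum_iz_i\|$. Write each $z_i$ as a difference of two points of $\cC$, and apply Lemma~\ref{lem:dyadic} to both sequences. This gives $\sum_I|I|\delta_I\le4n_0\Reg_m(\cC)$. Hence
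\[
\Big\|\sum_iz_i\Big\|\le\sum_i\ip{v_i}{z_i}+n_0\Big(\frac{6\Reg_m(\cC)}m+\frac2{\sqrt m}\Big)\le\sum_i\ip{v_i}{z_i}+\eps n_0 .
\]
Sum over the complete blocks. An incomplete last block adds at most $4\min(n,n_0)\le\sqrt{16n_0n}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
We update the auditors of only one cell in each round. In Step 4, replace the definition of $r_{t,b}$ by
\[
r_{t,b}=\one[b=b_t]\,(y_t-q_t),
\]
and give a vector only to the auditors of the cell $b_t$. The mean of $r_{t,b}$ over the draw of $b_t$ is still $(y_t-q_t)/L$, so again $\E[Z_t]\le\eps$. Put $r'_{t,b}=(\one[b=b_t]-1/L)(q_t-p_b)$. Then
\[
\mathrm{err}(b,E)\le\Big\|\sum_{t\in b}E(x_t,p_b)\,r_{t,b}\Big\|+\Big\|\sum_{t\in b}E(x_t,p_b)\,r'_{t,b}\Big\|+\frac1L\spr(b).
\]
The first and third terms are bounded as in Section~\ref{sec:proof}. The auditors of a fixed event now take $T$ steps in total, so their linear slack contributes $2\eps T$.

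For the middle term we run a second set of auditors and Hedge weights, in the analysis only. In each round draw $b_t'$ uniformly from $\{b_1(q_t),\dots,b_L(q_t)\}$, independently of everything else. Put
\[
r''_{t,b}=(\one[b=b_t]-\one[b=b_t'])(q_t-p_b).
\]
Given the whole run of the algorithm, $r''_{t,b}$ has mean $r'_{t,b}$. Both $\max_E\sum_b\|\cdot\|$ and $\sum_b\max_E\|\cdot\|$ are convex. By Jensen's inequality, it is enough to bound the expectation of the middle term with $r''$ in place of $r'$.

Update the second set as in Steps 4 and 5, using $r''_{t,b}$, and only in the cells $b_t$ and $b_t'$. The auditors of a fixed event take at most $2T$ steps in total, so their linear slack contributes at most $4\eps T$. Their outputs and the Hedge weights are fixed before $b_t$ and $b'_t$ are drawn, and $r''_{t,b}$ has mean zero over these two draws. The analogue of $Z_t$ therefore has mean zero. The argument of Section~\ref{sec:proof} now bounds the expected middle term by the quantities in Theorem~\ref{thm:main}.
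\end{proof}

\section{Proofs from Section~\ref{sec:lower}}\label{app:lower}

We prove Theorem~\ref{thm:rates}(b). We bound $T^*$ by each of the two terms separately, which suffices because a maximum is at least half of a sum. For the first term we apply Lemma~\ref{lem:lower} with $\gamma>48\eps$, $|\cH|<(d/\eps)^4$ and $|\cQ|\ge B^{\Omega(1)}$. Constant factors are absorbed for small $\eps_0$, because $B\ge\eps^{-2}$. Below, $c\in(0,1/2)$ is a small absolute constant, and $\eps_0$ is small in terms of $c$.

\paragraph{Codes}
For all integers $A\ge2$ and $m\ge1$, there is a set of at least $A^{m/4}$ words of length $m$ over $A$ letters, any two of which differ in at least $m/8$ places. Indeed, the binary entropy of $1/8$ is below $0.55$, so a Hamming ball of radius $m/8$ has at most $2^{0.55m}A^{m/8}\le A^{3m/4}$ words. A greedy choice gives the set.

\paragraph{The ball and the cube}
Let $m\le d-1$, and take such a code over the letters $\{0,\dots,A-1\}$. To a word $a$ we associate the point whose first $m$ coordinates are $\beta a_1,\dots,\beta a_m$. Its last coordinate is $0$ for the ball and $1/2$ for the cube, and any other coordinates are zero. The outcome $Y_q$ adds $\pm1/2$ to the last coordinate, with a uniform sign. Its two values are at distance $1$, so (ii) holds.

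Let $\cH$ consist of the pairs $(e_i,\beta(j+\frac12))$ for $1\le i\le m$ and $0\le j\le A-2$. Given $p$, let $\hat a_i$ be the number of these thresholds that are strictly below $p_i$. If $a_i\ne\hat a_i$, then some threshold separates $q_i$ from $p_i$, and $|q_i-p_i|\ge\beta/2$. At most one word differs from $\hat a$ in fewer than $m/16$ places. So (i) holds with $\gamma=\beta/(32A)$.

For the ball, take $A=2$, $m=\lfloor c/\eps^2\rfloor$ and $\beta=1/(2\sqrt m)$. For the cube, take $A=\lfloor\sqrt{c/\eps}\rfloor$, $m=d-1$ and $\beta=1/A$. In both cases all outcomes lie in $\cC$, we have $\gamma>48\eps$ for small $c$, and $|\cQ|\ge A^{m/4}=B^{\Omega(1)}$.

\paragraph{The simplex: contexts}
Let $M=\lfloor c/\eps^2\rfloor$, so that $2\le M\le k=O(M)$. We use $m$ disjoint blocks of coordinates, and an alphabet of $A$ probability vectors on a block.
\begin{itemize}
\item If $d\ge2M$, take $m=M$ blocks of size $A=\lfloor d/M\rfloor$. The letters are the point masses. Here
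\[
\ln B\le k\ln\big(e(1+d/k)\big)\le k\ln\big(e(1+2A)\big)=O(m\ln A).
\]
\item If $d<2M$, take $m=\lfloor d/2\rfloor$ blocks of size two, and $A=1+\lfloor(M/m)^{1/4}\rfloor$. The letters are $(u,1-u)$ for $A$ equally spaced values $u$ from $1/4$ to $3/4$. Here $d\le3m$ and $k/d=O(A^4)$, so
\[
\ln B\le d\ln\big(e(1+k/d)\big)=O(m\ln A).
\]
\end{itemize}
In both cases distinct letters are at Euclidean distance at least $\beta=\frac12(m/M)^{1/4}$. Turn each codeword into a point of $\Delta_d$ by writing its letters in the blocks and dividing by $m$. The resulting set $\cQ$ has $|\cQ|\ge A^{m/4}=B^{\Omega(1)}$. Its points have Euclidean norm at most $R=m^{-1/2}$, and their pairwise Euclidean distances are at least $\delta=\beta/\sqrt{8m}\le R$.

Let $Y_q=e_i$ with probability $q_i$. At most one vertex of the simplex is within $\ell_1$ distance $1/2$ of a given $p$, and every $q_i$ is at most $3/4$. So (ii) holds.

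\paragraph{The simplex: tests}
Let $w$ range over a four-wise independent family of at most $(2d)^4$ vectors in $\{\pm1\}^d$. Such a family is given by one bit of the values of the polynomials of degree at most three over a field of size $2^{\lceil\log_2d\rceil}$. Let $\theta$ range over the multiples of $\delta/8$ in $[-5R,5R]$, of which there are at most $82R/\delta$. Let $\cH$ list all of these pairs. Then $|\cH|=O(d^4M^{1/4})<(d/\eps)^4$.

For any $p$, at most one $q\in\cQ$ has $\|q-p\|_2<\delta/2$. Consider any other $q$. The variable $\ip w{q-p}$ has second moment $\|q-p\|_2^2$ and fourth moment at most $3\|q-p\|_2^4$. By the Paley--Zygmund inequality, $|\ip w{q-p}|\ge\delta/4$ with probability at least $3/16$. By Chebyshev's inequality, $|\ip wq|\le4R$ with probability at least $15/16$. Both hold with probability at least $1/8$, and then some threshold $\theta$ lies strictly between $\ip wq$ and $\ip wp$. Hence (i) holds with
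\[
\gamma=\frac18\cdot\frac\delta{82R}\cdot\frac\delta4=\frac1{2624}\cdot\frac{\delta^2}R=\frac1{2624\cdot32\sqrt M},
\]
which exceeds $48\eps$ for small $c$.

\paragraph{The number of events}
Each standard geometry has two points $y^+,y^-$ at distance at least $1$. Let $o$ be their midpoint, and choose $w\in\cW$ with $\ip w{y^+-o}\ge1/2$. Put $n=\lfloor N/2\rfloor\ge\eps^{-4}$ and $\eta=8\eps$. The contexts are independent and uniform on $\{\pm1\}^n$, and the events are $\one[x_i=1]$ and $\one[x_i=-1]$ for $i\le n$. The adversary draws a hidden uniform index $i^*$ once. In each round it draws a sign $\xi_t$ with mean $\eta x_{t,i^*}$ and plays $y_t=y^{\xi_t}$. The two events of the index $i^*$ give
\[
2\MC_T\ge\sum_{t\le T}x_{t,i^*}\ip w{y_t-o}-\sum_{t\le T}x_{t,i^*}\ip w{p_t-o}.
\]
Each term of the first sum has expectation at least $\eta/2=4\eps$.

For the second sum, let $\E_0$ denote expectation when the signs $\xi_t$ are uniform and independent of the contexts. The likelihood ratio of the first $t-1$ rounds under the index $i$ is $\Lambda_i=\prod_{s<t}(1+\eta x_{s,i}\xi_s)$. If $T\le(\ln n)/(4\eta^2)$, then $\E_0[\Lambda_i^2]=(1+\eta^2)^{t-1}\le n^{1/4}$. The coordinates of $x_t$ are independent signs, and they are independent of the past. So
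\[
\E\big[x_{t,i^*}\ip w{p_t-o}\big]\le2\,\E_0\Big|\frac1n\sum_{i\le n}x_{t,i}\Lambda_i\Big|\le2n^{-3/8}\le\eps .
\]
Hence $\E[\MC_T]\ge\frac32\eps T$ for all $T\le(\ln n)/(256\eps^2)$. For each learner this holds with some fixed value of $i^*$, and the data are then i.i.d. \qed

\end{document}
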